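\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\done}{\mathbf{d}_1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the performance bound\\ for mean-field model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model predictive control (MPC) of discrete-time systems of interacting agents. Under exponential controllability, Herty and Zanella bounded the mean-field MPC cost by $1/\alpha_N$ times the optimal cost, whenever an explicit constant $\alpha_N$ depending on the horizon $N$ is positive. Their proof rests on a reduction to a linear program and on the solution of that program. We obtain the same constant directly from the Bellman equation, by an induction whose step is one convex combination of two inequalities. The induction is valid on any state space. For compact sets of states and controls and continuous limit data, the passage to infinitely many agents then reduces to the fact that limits of minimizers are minimizers.
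\end{abstract}

\section{Introduction}

Large systems of interacting agents, such as those arising in models of alignment and opinion formation, are commonly described through the distribution of the agents' states. Optimal control of this distribution over an infinite time horizon is rarely computable. Model predictive control (MPC) instead optimizes over the next $N$ steps, applies the first control value, and starts again. The question is how much is lost in this way.

For MPC without terminal conditions, the usual answer comes from relaxed dynamic programming \cite{LR}. If the finite horizon value function decreases in each step by at least $\alpha>0$ times the running cost, then the MPC cost is at most $1/\alpha$ times the optimal one. Explicit estimates were derived from controllability conditions by Tuna, Messina and Teel \cite{TMT} and by Gr\"une and Rantzer \cite{GR}. Gr\"une \cite{G} characterized a better constant as the value of a linear program, and Gr\"une, Pannek, Seehafer and Worthmann \cite{GPSW} solved this program. The result is the constant $\alpha_N$ in \eqref{alpha} below. We refer to \cite{Gsurvey,W} for comparisons of these approaches and to \cite{RA} for continuous time. The discrete-time derivations of $\alpha_N$ that we know all pass through the linear program, including \cite[Proposition 6.18]{GP} and \cite[Theorem 4]{KZG}. Recent work such as \cite{SORTF} continues to rely on this route.

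Herty and Zanella \cite[Lemmas 2 and 3]{HZ} carried the estimate over to infinitely many agents. Their proof has three parts. The costs along an optimal trajectory are shown to satisfy two families of linear constraints, following \cite{G}. The value of the resulting program is taken from \cite{GPSW}, where it is found by eliminating variables, relaxing the program, identifying the active constraints and solving a linear system. Finally, the value functions are extended to probability measures and the decrease inequality is passed to the limit. Fiedler, Herty and Trimpe \cite{FHT} have since generalized this last part.

The purpose of this work is to give a simpler proof with the same constant. The first two parts are replaced by the two displayed computations in the proof of Proposition \ref{prop}. They involve only one time step, and no linear program. They apply to the mean-field system itself, so that it only remains to check that a limit of MPC feedbacks is an MPC feedback.

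The closest earlier argument is that of Gr\"une and Rantzer \cite{GR}, and the idea of comparing consecutive value functions $V_k$ and $V_{k+1}$ by induction is theirs. For a controllability constant $\gamma>1$ independent of the horizon, it gives
\[
1-\frac{(\gamma-1)^N}{\gamma^{N-2}},\qquad\text{whereas}\qquad
\alpha_N=1-\frac{(\gamma-1)^N}{\gamma^{N-1}-(\gamma-1)^{N-1}}
\]
is strictly larger for $N\ge3$. Our observation is that the induction yields exactly $\alpha_N$ if the controllability bound is applied to the longer horizon $V_{k+1}$ and averaged with the Bellman inequality. The compactness argument for minimizers is standard, and the convergence of finite horizon costs appears in a related setting in \cite[Proposition 4.5]{FHT}.

Two conventions that are implicit in the proofs of \cite{HZ} are made explicit here: the mean-field dynamics is the limit of the discrete-time particle dynamics, and the running cost is continuous in the control as well as in the state. Both are discussed after Theorem \ref{main}.

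The paper is arranged as follows. Section \ref{sec2} fixes the notation and recalls the alignment model. Section \ref{sec3} contains the estimate and its proof, and Section \ref{sec4} evaluates the bound for the example. Appendices \ref{appA} and \ref{appB} contain the routine facts on empirical measures.

\section{Notation and a guiding example}\label{sec2}

Let $\X,U\subset\R$ be nonempty compact sets. We write $\P(\X)$ for the probability measures on $\X$ with the topology of weak convergence. For $X=(x_i)_{i=1}^M\in\X^M$, let $m_X=\frac1M\sum_i\delta_{x_i}$ be its empirical measure, and let $X_{-i}$ be $X$ with the $i$th entry removed. The number $M\ge2$ of agents runs through a fixed infinite set of integers, which allows for the choice of a subsequence.

With the time step normalized to one, a control value $v\in U$ moves the agents from $X$ to $F_M(X,v)$, where
\begin{equation}\label{micro}
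F_M(X,v)_i=x_i+g_M(x_i,X_{-i})+v,\qquad i=1,\dots,M.
\end{equation}
The cost of this step is $\ell_M(X,v)\ge0$.

\begin{assumption}\label{ass}
Each $F_M$ maps $\X^M\times U$ into $\X^M$. There are continuous functions $G:\X\times\P(\X)\to\R$ and $\ell:\P(\X)\times U\to[0,\infty)$ such that, as $M\to\infty$,
\[
\sup_{X,i}|g_M(x_i,X_{-i})-G(x_i,m_{X_{-i}})|\to0,\qquad
\sup_{X,v}|\ell_M(X,v)-\ell(m_X,v)|\to0.
\]
\end{assumption}

The mean-field system has running cost $\ell$ and moves $f\in\P(\X)$ to the image measure
\begin{equation}\label{macro}
F(f,v)=\big(x\mapsto x+G(x,f)+v\big)_\#f.
\end{equation}
A continuous function $h$ on $\P(\X)$ is called the \emph{mean-field limit} of functions $h_M$ on $\X^M$ if $\sup_X|h_M(X)-h(m_X)|\to0$. Appendix \ref{appA} recalls how the hypotheses of \cite{HZ} provide such limits.

The example to keep in mind is linear alignment with strength $P\ge0$ and control weight $\kappa>0$:
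\begin{equation}\label{example}
G(x,f)=P\,(Y(f)-x),\qquad \ell(f,v)=\tfrac12Y(f)^2+\tfrac\kappa2v^2,\qquad Y(f)=\int x\,df.
\end{equation}
Here the control steers the mean $Y(f)$ towards zero. This model is most naturally posed on the whole real line, and we treat it in that form in Section \ref{sec4}.

\section{Optimality estimate for the mean-field MPC cost}\label{sec3}

We treat the particle systems and the mean-field system together. By a \emph{system} we mean a set $S$ with maps $F:S\times U\to S$ and $\ell:S\times U\to[0,\infty)$. Up to and including Proposition \ref{prop}, no topology is used, and $U$ may be any nonempty set.

\begin{definition}
For $s\in S$ and controls $u=(u_n)_n$ in $U$, let $s_0=s$ and $s_{n+1}=F(s_n,u_n)$. The cost and the value function with horizon $k\in\{0,1,\dots,\infty\}$ are
\[
J_k^u(s)=\sum_{0\le n<k}\ell(s_n,u_n),\qquad V_k(s)=\inf_uJ_k^u(s).
\]
Fix $N\ge2$. A map $\mu:S\to U$ is an \emph{MPC feedback} if each $\mu(s)$ is the first entry of a minimizer of $u\mapsto J_N^u(s)$. We write $J^\mu_\infty(s)$ for the cost of the closed loop $u_n=\mu(s_n)$.
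\end{definition}

We have $V_0=0$. Separating the first control from the others gives the Bellman equation
\begin{equation}\label{bellman}
V_{k+1}(s)=\inf_{v\in U}\big\{\ell(s,v)+V_k(F(s,v))\big\}.
\end{equation}
For $k+1=N$ and an MPC feedback $\mu$, the infimum is attained at $v=\mu(s)$.

\begin{definition}
Fix $\gamma_2,\dots,\gamma_N\ge1$. A system is \emph{cost controllable} if
\begin{equation}\label{cc}
V_k(s)\le\gamma_k\,\ell(s,v)\qquad\text{for all } s\in S,\ v\in U,\ k=2,\dots,N.
\end{equation}
\end{definition}

This condition is standard, see \cite{TMT,W}. The hypothesis in \cite{HZ} is exponential controllability: there are $C\ge1$ and $\sigma\in(0,1)$ such that every $s$ admits controls with $\ell(s_n,u_n)\le C\sigma^n\min_v\ell(s,v)$ for all $n$. Summing over $n<k$ gives \eqref{cc} with
\begin{equation}\label{gamma}
\gamma_k=C(1+\sigma+\dots+\sigma^{k-1}).
\end{equation}

Set $q_1=1$ and $q_k=\prod_{i=2}^k(1-1/\gamma_i)\in[0,1)$ for $2\le k\le N$. The performance bound of \cite{GPSW,HZ} is
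\begin{equation}\label{alpha}
\alpha_N=1-\frac{(\gamma_N-1)\prod_{i=2}^N(\gamma_i-1)}{\prod_{i=2}^N\gamma_i-\prod_{i=2}^N(\gamma_i-1)}
=\frac{1-\gamma_Nq_N}{1-q_N}.
\end{equation}

\begin{proposition}\label{prop}
Let $\mu$ be an MPC feedback of a cost controllable system, and let $0<\alpha\le\alpha_N$. Then, for all $s\in S$,
\begin{gather}
V_N(F(s,\mu(s)))+\alpha\,\ell(s,\mu(s))\le V_N(s),\label{decrease}\\
\alpha V_\infty(s)\le\alpha J^\mu_\infty(s)\le V_N(s)\le V_\infty(s).\label{bound}
\end{gather}
\end{proposition}

\begin{proof}
We show by induction that
\begin{equation}\label{key}
(1-q_k)V_k\le V_{k-1}\quad\text{on } S,\qquad k=1,\dots,N.
\end{equation}
For $k=1$ both sides vanish. Suppose that \eqref{key} holds for some $k<N$. Let $s\in S$, $v\in U$ and $s^+=F(s,v)$. By \eqref{bellman} and \eqref{cc}, and then by the induction hypothesis,
\begin{align*}
(1-q_{k+1})V_{k+1}(s)&=(1-q_k)\,V_{k+1}(s)+q_k\,\frac{V_{k+1}(s)}{\gamma_{k+1}}\\
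&\le(1-q_k)\big(\ell(s,v)+V_k(s^+)\big)+q_k\,\ell(s,v)\\
&\le\ell(s,v)+V_{k-1}(s^+).
\end{align*}
The infimum of the last line over $v$ is $V_k(s)$, which proves \eqref{key}.

Now take $v=\mu(s)$, so that $V_{N-1}(s^+)=V_N(s)-\ell(s,v)$. By \eqref{key} and \eqref{cc},
\[
(1-q_N)\big(V_N(s)-V_N(s^+)\big)\ge\ell(s,v)-q_NV_N(s)\ge(1-\gamma_Nq_N)\,\ell(s,v).
\]
Dividing by $1-q_N$ gives \eqref{decrease}. Summing \eqref{decrease} along the closed loop and using $V_N\ge0$ gives $\alpha J^\mu_\infty\le V_N$. The outer inequalities in \eqref{bound} follow from the definition of $V_\infty$ and from $\ell\ge0$.
\end{proof}

With $S=\P(\X)$, this is already the performance bound for the MPC feedback of the mean-field system. The result of \cite{HZ} concerns the limit of the feedbacks computed for $M$ agents. To connect the two we use the following continuity property, proved in Appendix \ref{appB}. From now on $J_{k,M}$ and $V_{k,M}$ refer to the system \eqref{micro}, while $J_k$ and $V_k$ refer to \eqref{macro}.

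\begin{lemma}\label{limit}
Under Assumption \ref{ass}, $F$ maps $\P(\X)\times U$ into $\P(\X)$. If $1\le k<\infty$, $X^M\in\X^M$, $m_{X^M}\to f$ and $u^M\to u$ in $U^k$, then
\[
m_{F_M(X^M,u_0^M)}\to F(f,u_0)\qquad\text{and}\qquad J^{u^M}_{k,M}(X^M)\to J^u_k(f).
\]
\end{lemma}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $N\ge2$ and $\gamma_2,\dots,\gamma_N\ge1$, and let $0<\alpha\le\alpha_N$.
\begin{itemize}
\item[(i)] If the system of $M$ agents is cost controllable, then each of its MPC feedbacks $\mu_M$ satisfies, for all $X\in\X^M$,
\[
V_{N,M}(F_M(X,\mu_M(X)))+\alpha\,\ell_M(X,\mu_M(X))\le V_{N,M}(X).
\]
\item[(ii)] If the system of $M$ agents is cost controllable for every $M$, then so is the mean-field system, with the same constants $\gamma_k$.
\item[(iii)] Suppose that the mean-field system is cost controllable, and that $\mu$ is the mean-field limit of MPC feedbacks $\mu_M$. Then $\mu$ is an MPC feedback of the mean-field system, and
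\[
\alpha V_\infty(f)\le\alpha J^\mu_\infty(f)\le V_N(f)\le V_\infty(f)\qquad\text{for all } f\in\P(\X).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is \eqref{decrease} for $S=\X^M$. For the other parts, fix $f\in\P(\X)$ and choose $X^M\in\X^M$ with $m_{X^M}\to f$.

(ii) Choose $u^M\in U^k$ with $J^{u^M}_{k,M}(X^M)\le V_{k,M}(X^M)+1/M$. Since $U$ is compact, $u^M\to u$ along a subsequence. By Lemma \ref{limit}, for every $v\in U$,
\[
V_k(f)\le J_k^u(f)=\lim J^{u^M}_{k,M}(X^M)\le\gamma_k\lim\ell_M(X^M,v)=\gamma_k\,\ell(f,v).
\]

(iii) Let $u^M\in U^N$ be an optimal control for $X^M$ with $u^M_0=\mu_M(X^M)$. Along a subsequence $u^M\to u$, and $u_0=\lim\mu_M(X^M)=\mu(f)$. By Lemma \ref{limit}, for every $w\in U^N$,
\[
J_N^u(f)=\lim J^{u^M}_{N,M}(X^M)\le\lim J^w_{N,M}(X^M)=J^w_N(f).
\]
Hence $\mu$ is an MPC feedback, and Proposition \ref{prop} applies.
\end{proof}

We now return to the two conventions mentioned in the introduction. In \cite{HZ} the mean-field step is written as $f-\partial_x[(G+v)f]$, which is the expansion of \eqref{macro} to first order in the displacement. The proof of \cite[Proposition 1]{HZ} uses that the new state is the limit of the updated empirical measures. By Lemma \ref{limit}, this limit is \eqref{macro}. Proposition \ref{prop} also applies to the first order scheme and its own MPC feedbacks, on any invariant set of measures where \eqref{cc} holds.

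Continuity of $\ell$ in the control is used in the same proof in \cite{HZ}, when $\mu_M$ is replaced by $\mu$ inside the running cost. It cannot simply be dropped. Take $\X=U=[0,1]$ and $g_M=-x_i$, and let the running cost be $1$ for $v=0$ and $0$ otherwise. Then $V_N=0$ and $\mu_M\equiv1/M$ is an MPC feedback, but the limit $\mu\equiv0$ has infinite cost.

The proof of the performance bound is complete. In \cite[Lemma 2]{HZ}, however, the range of $\alpha\in(0,1]$ is described implicitly, and we check that Theorem \ref{main} covers all of it. Call $\alpha$ \emph{admissible} if $\sum_{n=0}^{N-1}\lambda_n-\nu\ge\alpha\lambda_0$ for all positive $\lambda_0,\dots,\lambda_{N-1},\nu$ satisfying\footnote{The range of $j$ is that of \cite[Proposition 3.4]{GPSW}. The larger range printed in \cite{HZ} would involve the undefined numbers $\lambda_N$ and $\lambda_{N+1}$.}
\begin{align}
\sum_{n=k}^{N-1}\lambda_n&\le\gamma_{N-k}\lambda_k,&&k=0,\dots,N-2,\label{lp1}\\
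\nu&\le\sum_{n=1}^{j}\lambda_n+\gamma_{N-j}\lambda_{j+1},&&j=0,\dots,N-2.\label{lp2}
\end{align}
The next lemma is a case of \cite[Theorem 5.4]{GPSW} and contains \cite[Lemma 3]{HZ}. It serves only to compare the two formulations, and we give a direct proof.

\begin{lemma}\label{lp}
Let $N\ge2$, and let $\gamma_1,\dots,\gamma_N$ be given by \eqref{gamma} with $C\ge1$ and $\sigma\in(0,1)$. Then $\alpha$ is admissible if and only if $\alpha\le\alpha_N$.
\end{lemma}

\begin{proof}
Put $r_j=\nu-\sum_{n=1}^j\lambda_n$ and $\Lambda=\sum_{n=1}^{N-1}\lambda_n$. Then \eqref{lp2} reads $r_{j+1}\le(1-1/\gamma_{N-j})r_j$. Iterating gives $\nu-\Lambda\le q_N\nu$. Together with \eqref{lp1} for $k=0$, this yields
\begin{equation}\label{chain}
\nu-\Lambda\le\frac{q_N}{1-q_N}\Lambda\le\frac{q_N(\gamma_N-1)}{1-q_N}\lambda_0=(1-\alpha_N)\lambda_0.
\end{equation}
So every $\alpha\le\alpha_N$ is admissible.

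For the converse, note that $1=q_1>\dots>q_N>0$. Define positive numbers $\nu,\lambda_1,\dots,\lambda_{N-1}$ by $r_j=1/q_{N-j}$ for $0\le j\le N-1$, and put $\lambda_0=\Lambda/(\gamma_N-1)$. Then equality holds in \eqref{lp2}, in \eqref{lp1} for $k=0$, and hence in \eqref{chain}. It remains to verify \eqref{lp1} for $k=N-i$ with $2\le i\le N-1$. Its left side is $1/q_{i+1}-1$, and $\lambda_k=1/(\gamma_{i+1}q_{i+1})$. The condition is therefore $\gamma_{i+1}-\gamma_i\le\gamma_{i+1}q_{i+1}$. Since $\gamma_j-1\ge\sigma\gamma_{j-1}$, we indeed have
\[
\gamma_{i+1}q_{i+1}=\gamma_1\prod_{j=2}^{i+1}\frac{\gamma_j-1}{\gamma_{j-1}}\ge C\sigma^i=\gamma_{i+1}-\gamma_i.\qedhere
\]
\end{proof}

\section{Numerical values of the bound}\label{sec4}

Proposition \ref{prop} needs no compactness. We may therefore apply it to the example \eqref{example} with $U=\R$, taking for $S$ the probability measures on $\R$ with finite first moment. The mean evolves by $Y(F(f,v))=Y(f)+v$, so \eqref{bellman} gives
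\[
V_k(f)=\tfrac12p_kY(f)^2,\qquad p_1=1,\qquad p_{k+1}=1+\frac{\kappa p_k}{\kappa+p_k},
\]
and all infima are attained. Thus \eqref{cc} holds with $\gamma_k=p_k$, and
\[
\gamma_Nq_N=\prod_{k=1}^{N-1}\frac{p_{k+1}-1}{p_k}=\prod_{k=1}^{N-1}\frac{\kappa}{\kappa+p_k}<1.
\]
For this model and these constants, $\alpha_N$ is therefore positive for every $N\ge2$ and every $\kappa>0$. For $\kappa=1$ the first values are
\[
\begin{array}{c|ccc}
N&2&3&4\\\hline
\gamma_N&3/2&8/5&21/13\\
q_N&1/3&1/8&1/21\\
\alpha_N&3/4&32/35&63/65
\end{array}
\]
With $N=4$, for instance, the MPC cost exceeds the optimal cost by at most $3.2\%$.

\section{Conclusion}

For a cost controllable system, the inequality $(1-q_k)V_k\le V_{k-1}$ follows from the Bellman equation by a short induction, and it gives the performance bound whenever $\alpha_N>0$. Under Assumption \ref{ass}, a mean-field limit of MPC feedbacks is itself an MPC feedback. Together these facts prove the estimate of \cite{HZ} with the same constant. As in that paper, the existence of a limit of the particle feedbacks is a hypothesis. It is not needed if the feedback is computed from the mean-field system directly.

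\appendix

\section{}\label{appA}

The Kantorovich--Rubinstein distance $\done(f,f')$ is the supremum of $\int\phi\,d(f-f')$ over all $1$-Lipschitz functions $\phi$. For compact $\X$ it metrizes weak convergence, and $\P(\X)$ is compact. Every $f\in\P(\X)$ is a limit of empirical measures $m_{X^M}$. One may take for $x_i^M$ the quantile of $f$ of order $i/(M+1)$.

The following result \cite[Theorem 2.1]{Ca} is used only to see that the hypotheses of \cite{HZ} supply the limits assumed in Theorem \ref{main}. Suppose that $h_M:\X^M\to\R$ are symmetric and uniformly bounded, and that
\[
|h_M(X)-h_M(X')|\le\omega(\done(m_X,m_{X'}))
\]
for a modulus of continuity $\omega$ independent of $M$. Then a subsequence has a mean-field limit. The same holds, with uniform convergence and a jointly continuous limit, if $h_M$ depends on a further variable $x\in\X$ with modulus $\omega$; see \cite[Section 4]{BC}. In \cite[Lemma 2]{HZ} these conditions are imposed on $g_M$ and $\mu_M$, which gives $G$ and $\mu$ along a common subsequence, and the running cost is $\ell_M(X,v)=\ell(m_X,v)$.

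\section{}\label{appB}

\begin{proof}[Proof of Lemma \ref{limit}]
Let $T(x)=x+G(x,f)+u_0$ and $Z^M=F_M(X^M,u_0^M)$. The function $G$ is uniformly continuous, and $\done(m_{X_{-i}},m_X)\le\operatorname{diam}(\X)/M$ for all $X\in\X^M$. Assumption \ref{ass} therefore gives $\max_i|z_i^M-T(x_i^M)|\to0$. For every Lipschitz function $\phi:\R\to\R$ it follows that
\[
\int\phi\,dm_{Z^M}=\int\phi\circ T\,dm_{X^M}+o(1)\longrightarrow\int\phi\circ T\,df=\int\phi\,dF(f,u_0).
\]
The choice $\phi=\operatorname{dist}(\cdot,\X)$ shows that $F(f,u_0)\in\P(\X)$. This holds for all $f$ and $u_0$, since every $f$ is a limit of empirical measures. The display also shows that $m_{Z^M}\to F(f,u_0)$. Repeating the argument, the empirical measures converge to the mean-field states at each of the times $0,\dots,k-1$. By Assumption \ref{ass} the $k$ running costs converge, and hence so does their sum.
\end{proof}

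\end{document}
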